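\documentclass[a4paper,10pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
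\newcommand{\Uk}{\mathbf{U}_k}
\newcommand{\Vk}{\mathbf{V}_k}
\newcommand{\Sk}{\bm{\Sigma}_k}
\newcommand{\Ubar}{\overline{\mathbf{U}}_k}
\newcommand{\Vbar}{\overline{\mathbf{V}}_k}
\newcommand{\Sbar}{\overline{\bm{\Sigma}}_k}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\tra}{^{\mathsf{T}}}
\newcommand{\pinv}{^{\dagger}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tanmat}{\mathbf{tan}}

\title{An elementary proof of the unified error bounds\\ for randomized low-rank approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Randomized range-finders approximate a matrix by projecting it onto the span of a few random vectors. For centered Gaussian vectors with a general covariance matrix, Scotto Di Perrotolo, Diouane, G\"urol and Vasseur bounded the Frobenius norm of the error in expectation and in probability. Their proof uses the inverse Wishart distribution, Gaussian concentration of measure and a tail estimate for pseudo-inverses. We give a short, self-contained proof that needs none of these results. Every entry of the random part of the error estimate is a multiple of a Student variable. The expectation bound follows from the variance of that variable, and the probability bound from convexity and Markov's inequality. We obtain the stated constants under weaker assumptions and with a smaller failure probability.
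\end{abstract}

\medskip
\textbf{MSC codes:} 65F55, 60E15, 68W20.

\section{Introduction}\label{sec:intro}

Let $\A\in\R^{m\times n}$ have singular values $\sigma_1\geq\sigma_2\geq\cdots$, and fix a target rank $1\leq k<\rank(\A)$. The \emph{low-rank approximation} problem asks for a matrix of rank $k$ closest to $\A$ in the Frobenius norm. We split the singular value decomposition (SVD) of $\A$ after its first $k$ terms,
\begin{equation}\label{eq:svd}
\A=\begin{bmatrix}\Uk&\Ubar\end{bmatrix}
\begin{bmatrix}\Sk&\\&\Sbar\end{bmatrix}
\begin{bmatrix}\Vk&\Vbar\end{bmatrix}\tra,
\end{equation}
where the outer factors are orthogonal and $\Sk=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. The smallest possible error is then $\norm{\Sbar}_F$~\cite{EY}. A \emph{randomized range-finder} avoids computing~\eqref{eq:svd}. It draws a random matrix $\Z\in\R^{m\times\ell}$ and returns $\Pi(\Z)\A$, where $\Pi(\Z)$ is the orthogonal projector onto $\range(\Z)$. Its analysis consists in comparing $\norm{\Sbar}_F$ with
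\begin{equation}\label{eq:error}
\norm{[\I_m-\Pi(\Z)]\A}_F .
\end{equation}

For the randomized SVD (RSVD), where $\Z=\A\Gb$ and $\Gb$ is standard Gaussian, Halko, Martinsson and Tropp~\cite{HMT} bounded~\eqref{eq:error} in expectation and in probability. The sharp form of their expectation bound is given in~\cite{EW}. Correlated Gaussian samples were studied in~\cite{BT}, with bounds that do not reduce to those of~\cite{HMT}, and in~\cite{DGSV}, in expectation only. Scotto Di Perrotolo, Diouane, G\"urol and Vasseur~\cite{SDGV} then gave both kinds of bounds for $\Z=\D\Gb$ with a general matrix $\D$, and specialized them to $\D=\A(\A\tra\A)^q\Lb$. This covers the RSVD, the power iteration and the generalized RSVD at once.

The proof in~\cite{SDGV} starts from a deterministic estimate, derived with the positive semi-definite ordering and the Sherman--Morrison formula. The expectation bound uses the conditional law of one block of $\Z$ given the other, and the mean of an inverse Wishart matrix. The probability bound combines two further results: the concentration inequality for Lipschitz functions of a Gaussian matrix, and a tail bound for the pseudo-inverse of such a matrix. The related bounds of Persson, Boull\'e and Kressner~\cite[Section~2]{PBK} are proved with the same probabilistic tools. More recently, Lynch-Davies and Webb~\cite[Theorem~2.26]{LW} handled a general covariance by bounding the two blocks separately. This avoids the conditional law, but the resulting bound does not approach $\norm{\Sbar}_F$ as $\ell$ grows.

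In this work, we prove the bounds of~\cite{SDGV} by reducing them to the \emph{moments of one scalar random variable}. The error is controlled by a fixed matrix plus a random matrix $\W$. Each entry of $\W$ is distributed as a multiple of $\xi=g/\chi_{\ell-k+1}$, a standard normal variable divided by an independent chi variable. Up to scale, $\norm{\W}_F^2$ is thus a convex combination of copies of $\xi^2$, and its moments are at most those of $\xi^2$, however the entries depend on each other. Since the numerator and the denominator of $\xi$ are kept together, there are no separate deviation estimates to prove and combine. The two terms of the failure probability in~\cite{SDGV} come from two choices of the exponent in Markov's inequality, one of which rests on the identity $\E|\xi|^{\ell-k}=1$.

Several ingredients are known, and we reprove them in the form needed. The deterministic step is the comparison argument of Boutsidis, Drineas and Magdon-Ismail~\cite{BDM}; see also~\cite{EKN,LW}. The Student law is classical in linear regression, and appears for Gaussian sketched least squares in~\cite[Theorem~1]{AAR}. Bounding the moments of a sum of dependent inverse chi-square variables term by term goes back to the journal version of~\cite[Appendix~A]{HMT}. Closest to our argument, Yang~\cite[Lemma~3.2]{Yang} uses convexity to obtain our moment estimate in the case of the RSVD and of exponents in $(1,2]$. Our contribution is the entrywise treatment of a general covariance matrix, together with the observation that these moments alone give the full two-parameter probability bound.

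Section~\ref{sec:prelim} lists the elementary facts we use. Section~\ref{sec:main} states the general bounds and derives their form for $\D=\A(\A\tra\A)^q\Lb$. Section~\ref{sec:particular} treats the case $\Lb=\I_n$, and Section~\ref{sec:conclusions} concludes. The new proof is given in full in Appendix~\ref{app:proof}, which depends only on Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}_2$ for the Euclidean and spectral norms, $\ve_j$ for the $j$-th coordinate vector, and $\sim$ for equality in distribution. Rows of matrices are regarded as column vectors.

\paragraph{Tangent matrix}
As in~\cite{SDGV}, if $[\M,\,\overline{\M}]$ is orthogonal and $\M\tra\N$ is invertible, we set $\tanmat(\M,\N)=\overline{\M}\tra\N(\M\tra\N)^{-1}$. Only this definition is needed.

\paragraph{Pseudo-inverse}
If $\M$ has linearly independent rows, then $\M\pinv=\M\tra(\M\M\tra)^{-1}$ satisfies $\M\M\pinv=\I$ and $\M\pinv\M=\Pi(\M\tra)$. If $\vh$ is the component of the $j$-th row of $\M$ orthogonal to the other rows, then
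\begin{equation}\label{eq:column}
\M\pinv\ve_j=\vh/\norm{\vh}_2^2,
\end{equation}
because both sides lie in the row space of $\M$ and solve $\M\vx=\ve_j$.

\paragraph{Gaussian matrices}
A matrix $\Gb\in\R^{r\times\ell}$ is \emph{standard Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. For $\va\in\R^r$, the vector $\Gb\tra\va$ has law $\mathcal N(\bm 0,\norm{\va}_2^2\,\I_\ell)$. The restrictions of $\Gb\tra$ to mutually orthogonal subspaces of $\R^r$ are independent. If $\B\in\R^{k\times r}$ has rank $k\leq\ell$, then $\B\Gb$ has rank $k$ almost surely.

\paragraph{Student variables}
Let $\xi=g/\chi_\nu$, where $g$ is standard normal and $\chi_\nu^2$ is an independent chi-square variable with $\nu$ degrees of freedom. Thus $\sqrt{\nu}\,\xi$ has Student's distribution. The formula $\E(\chi_d^2)^s=2^s\,\Gamma(d/2+s)/\Gamma(d/2)$, valid for $s>-d/2$, gives
\begin{equation*}
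\mu(s):=\E|\xi|^{2s}=\frac{\Gamma(\frac12+s)\,\Gamma(\frac\nu2-s)}{\Gamma(\frac12)\,\Gamma(\frac\nu2)},\qquad 0\leq s<\frac\nu2 .
\end{equation*}
In particular,
\begin{equation}\label{eq:moments}
\mu\Bigl(\frac{\nu-1}{2}\Bigr)=1
\qquad\text{and}\qquad
\mu(s)=\prod_{i=1}^{s}\frac{2i-1}{\nu-2i}\quad\text{for integers }1\leq s<\frac\nu2 .
\end{equation}

\section{Error bounds for a general covariance matrix}\label{sec:main}

The two theorems of this section contain those of~\cite[Section~3]{SDGV}. The first concerns samples with covariance matrix $\D\D\tra$ and is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{th:general}
Let $\A\in\R^{m\times n}$ be partitioned as in~\eqref{eq:svd}, with $1\leq k<\rank(\A)$. Let $\D\in\R^{m\times r}$ satisfy $\rank(\D\tra\Uk)=k$, and let $\Z=\D\Gb$ with $\Gb\in\R^{r\times\ell}$ standard Gaussian. Set $\K_k=\Uk\tra\D\D\tra\Uk$ and
\begin{equation*}
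\tau_k=\frac{\norm{\tanmat(\Uk,\D\D\tra\Uk)\Sk}_F}{\norm{\Sbar}_F},
\qquad
\rho_k=\frac{\norm{[\I_r-\Pi(\D\tra\Uk)]\D\tra}_F\,\norm{\Sk\K_k^{-1/2}}_F}{\norm{\Sbar}_F}.
\end{equation*}
If $\ell\geq k+2$, then
\begin{equation}\label{eq:expectation}
\E\norm{[\I_m-\Pi(\Z)]\A}_F\leq\Bigl(1+\tau_k^2+\frac{\rho_k^2}{\ell-k-1}\Bigr)^{1/2}\norm{\Sbar}_F .
\end{equation}
If $\ell\geq k+4$ and $u,t\geq1$, then
\begin{equation}\label{eq:probability}
\norm{[\I_m-\Pi(\Z)]\A}_F\leq\Bigl(1+\tau_k+\sqrt3\,ut\,\frac{\rho_k}{\sqrt{\ell-k+1}}\Bigr)\norm{\Sbar}_F
\end{equation}
with probability at least $1-\max\{e^{-u^2/2},\,t^{-(\ell-k)}\}$.
\end{theorem}

The statement in~\cite{SDGV} has the sum $e^{-u^2/2}+t^{-(\ell-k)}$ in place of the maximum. It also assumes $\ell\leq\min\{\rank(\A),\rank(\D)\}$, of which we keep only the consequence $k<\rank(\A)$. We note that the concentration step in~\cite[Appendix~A]{SDGV} produces a factor $1+u$ where the statement has $u$. Our proof gives the factor $u$.

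The second theorem evaluates the coefficients for the matrices $\D$ used in practice. As in~\cite{SDGV}, it follows by substitution. We write $\kappa_2(\Lb)=(\lambda_{\max}(\Lb\Lb\tra)/\lambda_{\min}(\Lb\Lb\tra))^{1/2}$, which is the condition number used in the proof there. It is infinite if $\Lb\Lb\tra$ is singular, so we include an intermediate bound that is always finite.

\begin{theorem}\label{th:power}
Let $\A$ and $k$ be as in Theorem~\ref{th:general}, let $q\geq0$ be an integer, and let $\Lb\in\R^{n\times r}$ satisfy $\rank(\Lb\tra\Vk)=k$. Set $\Cb_k=\Vk\tra\Lb\Lb\tra\Vk$ and $\Sm=(\Sbar\Sbar\tra)^q\,\Sbar$. Then Theorem~\ref{th:general} applies to $\D=\A(\A\tra\A)^q\Lb$, with
\begin{equation*}
\tau_k=\frac{\norm{\Sm\tanmat(\Vk,\Lb\Lb\tra\Vk)\Sk^{-2q}}_F}{\norm{\Sbar}_F},
\qquad
\rho_k=\frac{\norm{[\I_r-\Pi(\Lb\tra\Vk)]\Lb\tra\Vbar\Sm\tra}_F\,\norm{\Sk^{-2q}\Cb_k^{-1/2}}_F}{\norm{\Sbar}_F}.
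\end{equation*}
Moreover, with $\gamma=(\sigma_{k+1}/\sigma_k)^{2q}$,
\begin{equation*}
\tau_k\leq\gamma\,\norm{\tanmat(\Vk,\Lb\Lb\tra\Vk)}_2
\qquad\text{and}\qquad
\rho_k\leq\gamma\sqrt k\,\frac{\norm{\Lb}_2}{\lambda_{\min}(\Cb_k)^{1/2}}\leq\gamma\sqrt k\,\kappa_2(\Lb).
\end{equation*}
\end{theorem}

\begin{proof}
By~\eqref{eq:svd}, $\D\tra\Uk=\Lb\tra\Vk\Sk^{2q+1}$ and $\D\tra\Ubar=\Lb\tra\Vbar\Sm\tra$. Hence $\D\tra\Uk$ has rank $k$, $\Pi(\D\tra\Uk)=\Pi(\Lb\tra\Vk)$, and $\K_k=\Sk^{2q+1}\Cb_k\Sk^{2q+1}$. It follows that
\begin{align*}
\tanmat(\Uk,\D\D\tra\Uk)\Sk&=\Sm\,\Vbar\tra\Lb\Lb\tra\Vk\Cb_k^{-1}\,\Sk^{-2q},\\
[\I_r-\Pi(\D\tra\Uk)]\D\tra&=[\I_r-\Pi(\Lb\tra\Vk)]\Lb\tra\Vbar\Sm\tra\,\Ubar\tra,\\
\Sk\K_k^{-1}\Sk&=\Sk^{-2q}\Cb_k^{-1}\Sk^{-2q}.
\end{align*}
Taking Frobenius norms in the first two lines and the trace in the third gives the formulas for $\tau_k$ and $\rho_k$. The inequalities follow from $\norm{\M\N}_F\leq\norm{\M}_F\norm{\N}_2$ and its transpose, together with
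\begin{equation*}
\norm{\Sm}_F\leq\sigma_{k+1}^{2q}\norm{\Sbar}_F,\qquad
\norm{\Sk^{-2q}}_2=\sigma_k^{-2q},\qquad
\norm{\Cb_k^{-1/2}}_F^2\leq\frac{k}{\lambda_{\min}(\Cb_k)},
\end{equation*}
and $\lambda_{\min}(\Cb_k)\geq\lambda_{\min}(\Lb\Lb\tra)$.
\end{proof}

\section{A particular covariance matrix ($\Lb=\I_n$)}\label{sec:particular}

The choice $\Lb=\I_n$ gives the randomized power iteration, and the RSVD when $q=0$.

\begin{corollary}\label{cor:identity}
Let $\A$, $k$, $q$ and $\gamma$ be as in Theorem~\ref{th:power}, and let $\Z=\A(\A\tra\A)^q\Gb$ with $\Gb\in\R^{n\times\ell}$ standard Gaussian. Then the conclusions of Theorem~\ref{th:general} hold with $\tau_k$ replaced by $0$ and $\rho_k$ by $\gamma\sqrt k$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:power}, noting that $\tanmat(\Vk,\Vk)=\bm 0$ and $\kappa_2(\I_n)=1$.
\end{proof}

For $q=0$, the expectation bound is~\cite[Theorem~10.5]{HMT}. The factor in the probability bound becomes $1+ut\sqrt{3k/(\ell-k+1)}$, which tends to $1$ as $\ell$ grows. For comparison, the factor that~\cite[Theorem~2.26]{LW} gives in this case is at least $1+e\ell/(\ell-k+1)$ for $t\geq1$.

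\section{Conclusions}\label{sec:conclusions}

The bounds of~\cite{SDGV} depend only on the marginal laws of the entries of one random matrix. These laws are multiples of one Student distribution, and the covariance matrix affects only the multipliers. Chi-square moments and the inequalities of Jensen and Markov therefore suffice for both the expectation bound and the probability bound. The argument uses that the squared Frobenius norm is a sum over entries, and it does not give the finer bounds known for the spectral norm.

\appendix

\section{Proof of Theorem~\ref{th:general}}\label{app:proof}

We work under the assumptions of Theorem~\ref{th:general}, with $\ell\geq k+2$. We put $\nu=\ell-k+1$ and $\xi=g/\chi_\nu$, and define
\begin{equation*}
\B=\Sk^{-1}\Uk\tra\D,\qquad
\N=\D(\I_r-\B\pinv\B),\qquad
\T=\D\B\pinv-\Uk\Sk,\qquad
\W=\N\Gb(\B\Gb)\pinv .
\end{equation*}
Only $\W$ is random. The matrix $\B$ has rank $k$, and the rows of $\N$ are orthogonal to those of $\B$. Since $\B\pinv=\D\tra\Uk\K_k^{-1}\Sk$, we have $\Uk\tra\T=\bm 0$ and $\Ubar\tra\T=\tanmat(\Uk,\D\D\tra\Uk)\Sk$, as well as $\B\pinv\B=\Pi(\D\tra\Uk)$ and $(\B\pinv)\tra\B\pinv=\Sk\K_k^{-1}\Sk$. The coefficients of the theorem are therefore given by
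\begin{equation}\label{eq:coefficients}
\tau_k\norm{\Sbar}_F=\norm{\T}_F
\qquad\text{and}\qquad
\rho_k\norm{\Sbar}_F=\norm{\N}_F\norm{\B\pinv}_F .
\end{equation}
We begin with the deterministic estimate.

\begin{proposition}\label{prop:det}
If $\B\Gb$ has rank $k$, which holds almost surely, then
\begin{equation*}
\norm{[\I_m-\Pi(\Z)]\A}_F^2\leq\norm{\Sbar}_F^2+\norm{\T+\W}_F^2 .
\end{equation*}
\end{proposition}

\begin{proof}
From $\Z=\D\B\pinv(\B\Gb)+\N\Gb$ we get $\Z(\B\Gb)\pinv=\Uk\Sk+\T+\W$. Hence
\begin{equation*}
\A-\Z(\B\Gb)\pinv\Vk\tra=\Ubar\Sbar\Vbar\tra-(\T+\W)\Vk\tra .
\end{equation*}
As $\Vk\tra\Vbar=\bm 0$, this matrix has squared Frobenius norm $\norm{\Sbar}_F^2+\norm{\T+\W}_F^2$. Multiplying it on the left by $\I_m-\Pi(\Z)$ gives $[\I_m-\Pi(\Z)]\A$ and does not increase the norm.
\end{proof}

The next lemma identifies the law of a single entry of $\W$.

\begin{lemma}\label{lem:entry}
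For all $i$ and $j$, one has $\W_{ij}\sim\norm{\N\tra\ve_i}_2\,\norm{\B\pinv\ve_j}_2\;\xi$.
\end{lemma}

\begin{proof}
Let $\va=\N\tra\ve_i$, let $\vb_1,\dots,\vb_k$ be the rows of $\B$, and let $\vh$ be the component of $\vb_j$ orthogonal to the other rows. The rows of $\B\Gb$ are $\Gb\tra\vb_1,\dots,\Gb\tra\vb_k$. From the $k-1$ vectors $\Gb\tra\vb_p$ with $p\neq j$, construct by Gram--Schmidt an orthonormal basis $\Q\in\R^{\ell\times\nu}$ of their orthogonal complement. The component of $\Gb\tra\vb_j$ orthogonal to them is $\Q\Q\tra\Gb\tra\vb_j=\Q\Q\tra\Gb\tra\vh$, so~\eqref{eq:column} gives
\begin{equation*}
\W_{ij}=\va\tra\Gb(\B\Gb)\pinv\ve_j
=\frac{\langle\Q\tra\Gb\tra\va,\;\Q\tra\Gb\tra\vh\rangle}{\norm{\Q\tra\Gb\tra\vh}_2^2}.
\end{equation*}
The vector $\va$, the vector $\vh$ and the span of $\{\vb_p\}_{p\neq j}$ are mutually orthogonal. Thus $\Gb\tra\va$, $\Gb\tra\vh$ and $\Q$ are independent, and
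\begin{equation*}
\W_{ij}\sim\frac{\norm{\va}_2}{\norm{\vh}_2}\cdot\frac{\langle\vx,\vy\rangle}{\norm{\vy}_2^2},
\end{equation*}
where $\vx,\vy\in\R^\nu$ are independent standard Gaussian vectors. Given $\vy$, the variable $\langle\vx,\vy\rangle/\norm{\vy}_2$ is standard normal, so the second factor has the law of $\xi$. Finally, $1/\norm{\vh}_2=\norm{\B\pinv\ve_j}_2$ by~\eqref{eq:column}.
\end{proof}

Nothing else about the law of $\W$ is needed for the stochastic estimates.

\begin{proposition}\label{prop:stoch}
Let $c=\norm{\N}_F\norm{\B\pinv}_F$. If $\nu\geq3$, then $\E\W=\bm 0$ and $\E\norm{\W}_F^2=c^2/(\nu-2)$. If $\nu\geq5$ and $u,t\geq1$, then
\begin{equation*}
\Prob\bigl\{\norm{\W}_F>\sqrt{3/\nu}\;ut\,c\bigr\}\leq\max\{e^{-u^2/2},\,t^{-(\nu-1)}\}.
\end{equation*}
\end{proposition}

\begin{proof}
If $c=0$, then $\W=\bm 0$, so assume $c>0$. By Lemma~\ref{lem:entry}, $X=\norm{\W}_F^2/c^2$ is a convex combination of variables distributed as $\xi^2$, with weights $\norm{\N\tra\ve_i}_2^2\,\norm{\B\pinv\ve_j}_2^2/c^2$. The two expectations follow from $\E\xi=0$ and $\E\xi^2=1/(\nu-2)$.

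For $1\leq s<\nu/2$, convexity of $x\mapsto x^s$ gives $\E X^s\leq\mu(s)$. By Markov's inequality, the probability to be bounded satisfies
\begin{equation*}
P:=\Prob\Bigl\{X>\frac{3u^2t^2}{\nu}\Bigr\}\leq\mu(s)\Bigl(\frac{\nu}{3u^2t^2}\Bigr)^{s}.
\end{equation*}

If $3u^2\geq\nu$, take $s=(\nu-1)/2$. Then $\mu(s)=1$ by~\eqref{eq:moments}, and $P\leq t^{-(\nu-1)}$.

If $3u^2<\nu$, take $s=\lceil u^2/3\rceil$. Then $z=u^2/s$ lies in $[1,3]$, and $s\leq\lceil\nu/9\rceil\leq\nu/5$ because $\nu\geq5$ is an integer. In the product~\eqref{eq:moments}, each denominator is thus at least $3\nu/5$. The numerators have mean $s$, so their product is at most $s^s$. Hence
\begin{equation*}
P\leq\Bigl(\frac{5s}{3\nu}\cdot\frac{\nu}{3u^2}\Bigr)^{s}=\Bigl(\frac{5}{9z}\Bigr)^{s}\leq e^{-sz/2}=e^{-u^2/2}.
\end{equation*}
Here we used $e^{z/2}\leq9z/5$, which holds at $z=1$ and $z=3$ since $e<3<(9/5)^2$, and on $[1,3]$ by convexity.
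\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Since $\E\W=\bm 0$, Propositions~\ref{prop:det} and~\ref{prop:stoch} and the identities~\eqref{eq:coefficients} give
\begin{equation*}
\E\norm{[\I_m-\Pi(\Z)]\A}_F^2\leq\norm{\Sbar}_F^2+\norm{\T}_F^2+\E\norm{\W}_F^2
=\Bigl(1+\tau_k^2+\frac{\rho_k^2}{\ell-k-1}\Bigr)\norm{\Sbar}_F^2,
\end{equation*}
and Jensen's inequality yields~\eqref{eq:expectation}. Proposition~\ref{prop:det} also shows that, almost surely,
\begin{equation*}
\norm{[\I_m-\Pi(\Z)]\A}_F\leq(1+\tau_k)\norm{\Sbar}_F+\norm{\W}_F .
\end{equation*}
The tail bound of Proposition~\ref{prop:stoch}, with $c=\rho_k\norm{\Sbar}_F$ and $\nu=\ell-k+1$, then yields~\eqref{eq:probability} with the stated probability.
\end{proof}

\end{document}
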